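\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\tr}{\mathsf{T}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Price of Multinoulli Confidence Sets\\ in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that optimism over per-pair confidence sets for the transitions, whatever their shape, has worst-case regret $\Omega(S\sqrt{DAT})$, a factor $\sqrt S$ above the minimax rate. More precisely, if each set must contain the true distribution with probability $\gamma$, the best achievable regret is $\wt\Theta(\sqrt{(1+\gamma S)DSAT})$. We also show that the bound $O(DS\sqrt{AT\ln(T/\delta)})$ of UCRL2 is tight up to a constant. The loss of $\sqrt S$ extends to symmetric non-rectangular regions and to finite-horizon problems.
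\end{abstract}

\section{Problem Formulation}\label{sec:problem}
The subject of this paper is the random variable
\begin{equation}\label{eq:Z}
Z_n(v):=\sup_{q\in C_n}\,(q-p)^\tr v ,
\end{equation}
where $p$ is an unknown point of the simplex $\Delta^S$, $C_n\subseteq\Delta^S$ is a confidence set built from $n$ independent draws from $p$, and $v\in[0,D]^S$. It measures how much an optimistic learner overestimates the value $v$ of the next state. Our goal is to determine what this overestimate costs in regret.

Let $\cM(S,A,D,\Gamma)$ be the class of Markov decision processes (MDPs) with $S\ge2$ states, $A\ge2$ actions, deterministic rewards $r(s,a)\in[0,1]$, diameter at most $D$, and a kernel $P=(p_{s,a})$ whose rows have at most $\Gamma\le S$ non-zero entries. The diameter is the largest, over pairs of states, of the minimal expected travel time. The regret after $T$ steps is $R_T=Tg^*-\sum_{t\le T}r(s_t,a_t)$, where $g^*$ is the optimal gain. The notations $\wt O$ and $\wt\Theta$ hide logarithmic factors. We first recall what is known.

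\begin{proposition}[{\citealp[Thm.~2 and 5]{jaksch}}]\label{prop:jaksch}
UCRL2, which uses $\ell_1$ balls of radius $\sqrt{14S\ln(2At/\delta)/n}$, has $R_T\le34DS\sqrt{AT\ln(T/\delta)}$ with probability at least $1-\delta$. If $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every algorithm has $\E R_T\ge0.015\sqrt{DSAT}$ on some MDP.
\end{proposition}
The MDPs in this lower bound have $\Gamma=2$ and share one reward function. Sets of a better shape improve the upper bound. Examples are the Kullback--Leibler balls of KL-UCRL \citep{filippi,talebi} and the Bernstein boxes of UCRL2B.

\begin{proposition}[\citealp{fruit}]\label{prop:fruit}
With high probability, UCRL2B has $R_T=\wt O(\sqrt{D\Gamma SAT}+D^2S^2A)$.
\end{proposition}
For $\Gamma=S$, a factor $\sqrt S$ remains. \citet{agrawaljia} claimed to remove such a factor with a dimension-free bound on $\|\wh p_n-p\|_1$, where $\wh p_n$ is the empirical distribution. That bound is false, and the revised version of their paper has regret $\wt O(DS\sqrt{AT})$.

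\begin{proposition}[\citealp{qian}]\label{prop:qian}
If $p$ is uniform, the limit in distribution of $\sqrt n\|\wh p_n-p\|_1$ is at least $\sqrt{2(S-1)/\pi}-\sqrt{2\ln(2/\delta)}$ with probability at least $1-\delta$.
\end{proposition}

The rate $\wt O(\sqrt{DSAT})$ has since been attained by algorithms that add constraints or bonuses built from an estimated value function \citep{zhangji,boone,zamir}.

\textit{A better confidence set.}
Prop.~\ref{prop:qian} rules out one proof for one shape of set. It leaves open whether UCRL2 really has the regret that its analysis gives, and whether some other confidence set would make plain optimism minimax optimal. \citet{osband} argue through examples and simulations that the usual rectangular sets are too optimistic, and they point to ellipsoidal regions as a better but intractable alternative. \citet{neu} analyse many divergence balls in finite horizon, and their bounds carry the same extra $\sqrt S$. \citet{lattimore} prove a limitation of optimism of another kind, for the asymptotic instance-dependent regret of linear bandits. We know of no regret lower bound that answers either question. We answer both, for the following class of algorithms.

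Attach to each pair $(s,a)$ an independent i.i.d.\ sequence $Y^{s,a}_1,Y^{s,a}_2,\dots\sim p_{s,a}$, so that the $j$-th play of the pair leads to $Y^{s,a}_j$. At time $t$ the algorithm uses the data collected before its last update time $t'\le t$. The update schedule is arbitrary. From these data it forms empirical rows $\wh p_{s,a}$ and a region $\cC_t$ of kernels. For a pair without data, every distribution counts as empirical.

\begin{definition}\label{def:opt}
Let $\ell\ge0$ and $\epsilon_t=2/\sqrt t$. An algorithm is \emph{optimistic} if at every time $2SA\le t\le T$ there are $g_t\le1$ and $h_t\in\mathbb R^S$ such that:
\begin{enumerate}[label=(O\arabic*),itemsep=0pt]
\item no stationary policy has gain above $g_t+\epsilon_t$, from any state, under any kernel in $\cC_t$;
\item $r(s,a)+\wh p_{s,a}^{\,\tr}h_t\le g_t+h_t(s)+\epsilon_t$ for every pair $(s,a)$;
\item $g_t+h_t(s_t)\le r(s_t,a_t)+\sqrt{\ell/j_t}+\max_sh_t(s)$, where step $t$ is the $j_t$-th play of $(s_t,a_t)$.
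\end{enumerate}
\end{definition}
Condition (O1) is optimism and (O2) says that the exploration bonuses are non-negative. Condition (O3) is a weak form of greediness. The parameter $\ell$ allows for confidence intervals on the rewards, and $\ell=0$ when the rewards are known.

Extended value iteration, the planner of UCRL2, KL-UCRL and UCRL2B, satisfies the definition. It iterates $\mathcal Lh(s)=\max_a\{\wt r(s,a)+\max_{q\in C(s,a)}q^\tr h\}$, with optimistic rewards $r\le\wt r\le1$, until the span of $\mathcal Lh-h$ is at most $1/\sqrt{t'}$. It then acts greedily. With doubling epochs $t\le2t'+SA$, so $t'\ge t/4$ for $t\ge2SA$. We can take $h_t=h$ and $g_t=\min_s(\mathcal Lh-h)(s)$; evaluating at a maximizer of $h$ shows that $g_t\le1$. For these algorithms $\ell=O(\ln(SAT/\delta))$.

\begin{definition}\label{def:local}
The region is \emph{local} if $\cC_t=\prod_{s,a}F_{s,a}(t',Y^{s,a}_{1:n})$, where $n$ is the number of samples of $(s,a)$ before $t'$ and each factor contains the empirical distribution. The maps $F_{s,a}$ are otherwise arbitrary. They may depend on $S,A,D,\Gamma,T$ and on the reward function, and each may use its own independent random seed. The region has \emph{coverage} $\gamma$ if, for every pair and every $p$ with at most $\Gamma$ non-zero entries, i.i.d.\ draws from $p$ satisfy
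\[
\P\big(p\in F_{s,a}(t,Y_{1:n})\ \text{ for all }0\le n<t\le T\big)\ge\gamma .
\]
\end{definition}
The sets need not be convex or symmetric, and they need not shrink. The three algorithms above are local, with coverage at least $1-\delta$. In the following we show that the best regret of an optimistic algorithm with a local region of coverage $\gamma$ is
\[
\wt\Theta\Big(\sqrt{(1+\gamma\Gamma)\,DSAT}\Big).
\]

\section{Theoretical Analysis (the lower bounds)}\label{sec:lower}
The argument has two steps. We first show that any set which contains $p$ is wide in most directions $v$. We then build an MDP whose value function is such a direction, and in which width turns into regret.

The first step cannot be carried out at one fixed $p$, as in Prop.~\ref{prop:qian}, because a valid confidence set can be unusually small at a prescribed point \citep[compare][]{li}. We randomize both $p$ and $v$, using the paired perturbations of \citet{paninski}. For $\theta,\eta\in(0,1]$ and $\xi\in\{\pm1\}^m$, define distributions on $\{0\}\cup(\{1,\dots,m\}\times\{\pm1\})$ by
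\[
\pi_\xi(j,\pm1)=\frac{1\pm\eta\xi_j}{2m},\qquad p_\xi=(1-\theta)e_0+\theta\pi_\xi ,
\]
where $e_0$ is the point mass at $0$. Given $\sigma\in\{\pm1\}^m$, call the outcomes $(j,\sigma_j)$ \emph{good} and the outcomes $(j,-\sigma_j)$ \emph{bad}. Then
\begin{equation}\label{eq:good}
\pi_\xi(\text{good})=\frac12+\frac{\eta}{2m}\,\xi^\tr\sigma .
\end{equation}
Call a set of distributions \emph{wide} if it contains some $p_{\xi'}$ with $\sigma^\tr\xi'\ge m/2$.

\begin{lemma}\label{lem:width}
Let $\xi$ and $\sigma$ be independent and uniform on $\{\pm1\}^m$. Let $C$ be any set computed from $N$ i.i.d.\ draws from $p_\xi$ and from independent auxiliary randomness. If $N\theta\eta^2\le m/32$, then
\[
\P\big(p_\xi\in C\text{ and }C\text{ is not wide}\big)\le e^{-m/64}.
\]
\end{lemma}
This gives a finite-sample counterpart of Prop.~\ref{prop:qian} for sets of any shape. Take $\theta=1$ and $m=\lfloor S/2\rfloor$, and condition on $\xi^\tr\sigma\le0$. If $\P(p\in C_n)\ge\gamma$ for every $p$, it follows that for some $p$ and some \emph{deterministic} $v\in\{0,D\}^S$,
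\[
\P\Big(Z_n(v)\ge\tfrac D4\min\big\{1,\sqrt{m/(32n)}\big\}\Big)\ge\gamma-2e^{-m/64}.
\]

Width alone does not cause regret, since overestimates that are equal across actions cancel. The next construction has an optimal action that no confidence set for the transitions can overestimate. From now on $c$ is a small and $c_1$ a large universal constant. Except in Thm.~\ref{thm:episodic}, this section assumes
\begin{equation}\label{eq:standing}
S\ge c_1,\qquad D\ge18\log_2S,\qquad T\ge DSA .
\end{equation}

\textit{The hard MDP.}
Let $\theta=3/D$, let $M=2^L$ satisfy $8M\le S<16M$, and let $1\le m\le M/2$. The states are a \emph{hub} $o$, a \emph{fork}, and the nodes of four binary trees. The \emph{risky tree}, the \emph{good trap} and the \emph{bad trap} are complete of depth $L$. The \emph{side tree} is a binary heap on the remaining $S-6M+1$ states, so it has depth at most $L+3$ and at least $M$ leaves. We identify $2m$ of its leaves with the outcomes $(j,\pm1)$. Rewards equal $1$ unless stated otherwise.
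\begin{itemize}[itemsep=0pt]
\item At the hub, one \emph{safe} action stays at the hub with reward $\lambda$. The others lead to the fork.
\item The children of the fork are the roots of the risky tree and of the side tree. At the fork and at internal nodes, each action moves to a child, and each child is reached by some action.
\item At a leaf $s$ of the risky tree, each pair $i=(s,a)$ is called \emph{risky}. It stays at $s$ with probability $1-\theta$, and otherwise moves to an outcome drawn from a distribution $\pi_i$.
\item Good outcomes lead to the root of the good trap. All other leaves of the side tree lead to the root of the bad trap.
\item At a leaf of a trap, each action returns to the hub with probability $\theta$ and otherwise stays. Its reward is $1/2$ in the good trap and $0$ in the bad trap.
\end{itemize}
There are $J=MA\ge SA/16$ risky pairs, and $J$ leaf pairs in each trap. A policy that cycles through a risky pair with $\pi_i(\text{good})=x$ makes $2L+3$ deterministic moves per cycle, so its gain is
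\[
G(x)=\frac{\theta(2L+3)+1+x/2}{\theta(2L+3)+2}.
\]
We set $\lambda=G(\frac12+\frac{3\eta}{16})$. The rewards depend neither on $\sigma$ nor on the $\pi_i$.

The key property is that the hub reaches every state by deterministic moves of reward $1$. The hub therefore has the largest optimistic value, and an imagined transition out of the safe action gains nothing. Call a kernel \emph{tempting} if
\begin{itemize}[itemsep=0pt]
\item it agrees with $P$ on all deterministic rows and on at least one leaf pair of each trap, and
\item on some risky pair it has the form above, with a distribution $\pi'$ such that $\pi'(\text{good})\ge\frac12+\frac\eta4$.
\end{itemize}

\begin{lemma}\label{lem:reduction}
The hard MDP has diameter at most $D$. Suppose that $\pi_i(\mathrm{good})\le\frac12+\frac\eta8$ for every risky pair, and that $\eta^2T\ge c_0(\ell+D\log_2S)$ for a large universal constant $c_0$. For an optimistic algorithm, let $\cG$ be the event that $\cC_t$ contains a tempting kernel for all $T/2<t\le T$. Then
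\[
\P(R_T\ge\eta T/640)\ge\P(\cG)-0.01 ,
\]
and $\E R_T\ge\eta T/1280$ whenever $\P(\cG)\ge1/2$.
\end{lemma}

The samples of a risky pair carry no information about $\sigma$, so Lem.~\ref{lem:width} applies to its confidence sets. Combining the two lemmas gives the main result.

\begin{theorem}\label{thm:main}
Let $\gamma\Gamma\ge c_1$. For every optimistic algorithm with a local region of coverage $\gamma$ and with $\ell\le cDSA$, there is an MDP in $\cM(S,A,D,\Gamma)$ on which
\[
R_T\ \ge\ c\,\min\Big\{T,\ \sqrt{\gamma\,\Gamma\,DSAT}\Big\},
\]
both in expectation and with probability at least $0.9$.
\end{theorem}
For $\Gamma=S$ and constant $\gamma$, the worst-case regret is linear up to $T\approx DS^2A$ and is $\Omega(S\sqrt{DAT})$ afterwards. In particular, no concentration inequality for multinoulli variables, used as a confidence set, can improve the leading term of Prop.~\ref{prop:fruit} by more than logarithmic factors.

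An $\ell_1$ ball ignores that a risky pair rarely moves. This costs a further factor $\sqrt D$.

\begin{theorem}\label{thm:ucrl}
Let $\beta\ge16\ln(SAT)$. Consider an optimistic algorithm with $\ell\le c\min\{T,\beta SA\}$ whose region contains, for $t>T/2$, the product of the $\ell_1$ balls of radius $\sqrt{\beta/n}$ around the empirical rows. On some MDP in $\cM(S,A,D,3)$ it has $R_T\ge c\min\{T,D\sqrt{\beta SAT}\}$, in expectation and with probability at least $0.9$. In particular, if $\delta\in(0,1)$ and $T\ge DSA\ln(e/\delta)$, then UCRL2 has
\[
R_T\ \ge\ c\,\min\Big\{T,\ DS\sqrt{AT\ln(T/\delta)}\Big\}.
\]
\end{theorem}
Hence the upper bound in Prop.~\ref{prop:jaksch} has the right order in every parameter, including the logarithm.

One may try to escape Thm.~\ref{thm:main} by tuning each set with global quantities, such as an estimate of the span or of a variance. One may also couple the rows in a joint region. Neither is enough.

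\begin{theorem}\label{thm:beyond}
Let $b\ge0$ be an integer and $\Gamma\ge c_1(b+\ln(SAT))$. An optimistic algorithm with $\ell\le cDSA$ has $\E R_T\ge c\min\{T,\sqrt{\Gamma DSAT}\}$ on some MDP in $\cM(S,A,D,\Gamma)$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item \emph{Advice.} The region is $\prod_{s,a}F_{s,a}(t',Y^{s,a}_{1:n},w_{t,s,a})$ for deterministic maps $F_{s,a}$. The strings $w_{t,s,a}\in\{0,1\}^b$ may depend on the whole history and on the true MDP. On every MDP of the class, $\P(P\in\cC_t\text{ for all }t\le T)\ge3/4$.
\item \emph{Symmetric joint regions.} The region is $F(t',(Y^{s,a}_{1:n_{s,a}})_{s,a})$ for a deterministic map $F$, and it need not be a product. Permuting the labels of the next states in the data of one pair permutes the corresponding row of every kernel in the region in the same way. On every MDP of the class, with probability at least $3/4$, $P$ belongs to $F(t,(Y^{s,a}_{1:n_{s,a}})_{s,a})$ for all $t\le T$ and all counts with $\sum n_{s,a}<t$.
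\end{enumerate}
\end{theorem}
The symmetry in (ii) holds for likelihood regions $\{\sum n_{s,a}\KL(\wh p_{s,a}\|q_{s,a})\le\beta\}$, for $\chi^2$ ellipsoids, and for their intersections with the usual rectangular sets. Thus rectangularity is not the cause of the loss. By (i), a set must receive $\Omega(\Gamma)$ bits of side information to avoid it.

The same loss occurs over $K$ episodes of horizon $H$, with stage-dependent kernels and known stage-dependent rewards in $[0,1]$. Here the regret is the sum of the suboptimalities of the $K$ policies. Def.~\ref{def:local} applies with one set $C_j(s,a)$ for each stage $j$ and each pair, and with $K$ in place of $T$. The optimistic algorithm is greedy with respect to
\[
Q_j(s,a)=r_j(s,a)+\sup_{q\in C_j(s,a)}q^\tr V_{j+1},\qquad V_j(s)=\max_aQ_j(s,a),\qquad V_{H+1}=0 .
\]

\begin{theorem}\label{thm:episodic}
Let $\gamma\Gamma\ge c_1$, $H\ge4\log_2S$ and $K\ge1$. For every local region of coverage $\gamma$, there is an MDP with at most $\Gamma$ successors per row on which this algorithm has regret at least $c\min\{HK,\sqrt{\gamma\Gamma H^3SAK}\}$ with probability at least $0.9$.
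\end{theorem}
For comparison, the minimax rate in this setting is $\wt\Theta(\min\{HK,\sqrt{H^3SAK}\})$ \citep{zhangsettling}.

\section{Theoretical Analysis (the matching upper bound)}\label{sec:upper}
We now show that the dependence on $\gamma$ in Thm.~\ref{thm:main} is the right one. A set can be optimistic without containing $p$: it only has to reach as far as $p$ in a few fixed directions. Let $\rho(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. The next lemma is a variant of the empirical likelihood bound of \citet{cappe}.

\begin{lemma}\label{lem:direction}
Fix $p\in\Delta^S$, $v\in\mathbb R^S$, $n\ge1$ and $x>0$. With probability at least $1-ne^{-x}$, there is $q\in\Delta^S$ with $q^\tr v\ge p^\tr v$ and $n\rho(q,\wh p_n)^2\le2x+2$.
\end{lemma}

Assume that the rewards are known, and set $\beta_0=8\ln(SAT)$ and $\beta_1=\beta_0+2\Gamma$. At the start, each pair independently draws $\beta_{s,a}=\beta_1$ with probability $\min\{1,2\gamma\}$, and $\beta_{s,a}=\beta_0$ otherwise. At the beginning of each epoch, with current counts $n_{s,a}$, the algorithm solves
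\begin{equation}\label{eq:evi}
g+h(s)=\max_a\Big\{r(s,a)+\max_{q\in C(s,a)}q^\tr h\Big\},\qquad C(s,a)=\big\{q:\ n_{s,a}\,\rho(q,\wh p_{s,a})^2\le\beta_{s,a}\big\}.
\end{equation}
It then acts greedily until the count of some pair reaches $\max\{1,2n_{s,a}\}$.

\begin{theorem}\label{thm:upper}
Let $0\le\gamma\le1-1/(SAT)$. This algorithm is optimistic with $\ell=0$, and its region is local with coverage $\gamma$. On every MDP in $\cM(S,A,D,\Gamma)$,
\[
\E R_T\le34\sqrt{(\beta_0+4\gamma\Gamma)\,DSAT}+270\,\beta_1DSA\ln(eT).
\]
\end{theorem}
The proof splits the optimistic bias into the true bias and a remainder, as do \citet{azar} in finite horizon and \citet{zamir} in infinite horizon. It also shows that $O(S\ln(DT))$ bits of advice reconcile coverage with the minimax rate. So for $\Gamma=S$, the number of bits in Thm.~\ref{thm:beyond}(i) is sharp up to a logarithm.

We combine Thm.~\ref{thm:upper} with Thm.~\ref{thm:main} when $\gamma\Gamma\ge c_1$, and with Prop.~\ref{prop:jaksch} otherwise.

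\begin{corollary}\label{cor:price}
Let $S,A\ge10$, $2\le\Gamma\le S$, $D\ge18\log_2S$, $T\ge D\Gamma^2SA$ and $0\le\gamma\le1-1/(SAT)$. Over optimistic algorithms with $\ell=0$ and a local region of coverage $\gamma$,
\[
\inf_{\mathrm{algorithm}}\ \sup_{\cM(S,A,D,\Gamma)}\E R_T=\wt\Theta\Big(\sqrt{(1+\gamma\Gamma)\,DSAT}\Big).
\]
\end{corollary}
For $\gamma\ge1/2$, the upper and lower bounds match up to logarithms at every $T\ge DSA$. They match up to a universal constant if moreover $\Gamma\ge\ln(SAT)$ and $T\ge D\Gamma SA\ln^2(eT)$. At the other end of the range, an algorithm of this class can be minimax optimal for $\Gamma=S$ only if its coverage is $\wt O(1/S)$.

\appendix
\section{Proofs for the lower bounds}
This section proves the statements of Sec.~\ref{sec:lower}. We write $p_t=p_{s_t,a_t}$ and $r_t=r(s_t,a_t)$, and $\sd_p(f)$ is the standard deviation of $f$ under $p$. We use the standard fact that the optimality equation of an MDP of diameter at most $D$ has a solution with bias in $[0,D]^S$.

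For $f\in[0,B]^S$, a distribution $p$ and any state $s$, adding and subtracting $f(s)^2$ gives
\begin{equation}\label{eq:var}
\sd_p(f)^2\le\big(p^\tr f^2-f(s)^2\big)+2B\big(f(s)-p^\tr f\big)^+ .
\end{equation}
Suppose that $h\in[0,D]^S$ satisfies $p_{s,a}^\tr h-h(s)\le1$ for all pairs. Apply \eqref{eq:var} to $f=D-h$. The first term telescopes in expectation, so every algorithm satisfies
\begin{equation}\label{eq:totalvar}
\E\sum_{t\le T}\sd_{p_t}(h)^2\le D^2+2DT .
\end{equation}

\subsection{Proof of Lem.~\ref{lem:width}}
Let $\mu$ be the uniform measure on $\{\pm1\}^m$. Let $U$ be a non-empty subset of the cube, $f$ the Hamming distance to $U$, and $u=\E_\mu f$. The bounded differences inequality \citep{mcdiarmid} bounds each tail of $f-u$ at distance $y$ by $e^{-2y^2/m}$. Since $f=0$ on $U$,
\begin{equation}\label{eq:iso}
\mu(U)\,\mu(f>m/4)\le\exp\Big(-\frac2m\Big[u^2+\big((m/4-u)^+\big)^2\Big]\Big)\le e^{-m/16}.
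\end{equation}
Take $U=\{\xi':p_{\xi'}\in C\}$. The event $E$ of the lemma says that $\xi\in U$ and that $\sigma$ is at distance more than $m/4$ from $U$.

Let $\mathbb Q$ be the law of the experiment in which the draws come instead from the distribution $p_0$ obtained by setting $\xi=0$. Under $\mathbb Q$, the variables $U$, $\xi$ and $\sigma$ are independent, so $\mathbb Q(E)\le e^{-m/16}$ by \eqref{eq:iso}. For every $\xi$ we have $\sum_yp_\xi(y)^2/p_0(y)=1+\theta\eta^2$. By the Cauchy--Schwarz inequality,
\[
\P(E)^2\le\mathbb Q(E)\;\E_{\mathbb Q}\Big[\Big(\frac{d\P}{d\mathbb Q}\Big)^2\Big]\le e^{-m/16}(1+\theta\eta^2)^N\le e^{-m/32}.
\]

\subsection{Proof of Lem.~\ref{lem:reduction}}
\textit{Diameter.} Let $d=2L+6$. Then $d\le2\log_2S$ and $\theta d\le1/3$. Both good and bad outcomes exist, so the hub reaches every state in at most $d$ deterministic moves of reward $1$; the traps are reached through the side tree. From any other state, every policy reaches the hub in expected time at most $2/\theta+d$. The diameter is therefore at most $2/\theta+2d\le D$, with or without the safe action.

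\textit{Cost of the other actions.} The function $G$ is affine with slope at least $3/14$, and $G(1/2)\ge5/8$. Hence
\[
\alpha:=\lambda-G(\tfrac12+\tfrac\eta8)=G(\tfrac12+\tfrac\eta4)-\lambda\ge\eta/80 .
\]
Note that $(d+1)^2\le D\log_2S$. For $c_0$ large, the assumption on $\eta^2T$ thus gives
\begin{equation}\label{eq:conditions}
\frac{3(d+1)}{\sqrt T}\le\frac\alpha2,\qquad\frac{4\ell}{\alpha^2}\le\frac T4,\qquad D\le\frac{\alpha T}{16},\qquad\frac{768D}{\alpha^2T}\le0.01 .
\end{equation}
Remove the safe action. Every deterministic stationary policy then cycles through the hub. If it uses a risky pair, its gain is at most $\lambda-\alpha$. If it enters the side tree from the fork, its gain is at most $(\theta d+1/2)/(\theta d+1)\le5/8\le\lambda-\alpha$. So the optimal bias $h\in[0,D]^S$ of the reduced MDP satisfies
\[
r(s,a)+p_{s,a}^\tr h-h(s)\le\lambda-\alpha
\]
for every pair other than the safe one. For the safe pair, the left side equals $\lambda$.

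Let $T_0$ be the number of steps at which the safe action is not played. Summing over time and using $g^*\ge\lambda$,
\begin{equation}\label{eq:regretlower}
R_T\ge\alpha T_0-D+X,\qquad X=\sum_{t\le T}\big(p_t^\tr h-h(s_{t+1})\big).
\end{equation}
The martingale $X$ has mean zero, and $\E X^2\le3DT$ by \eqref{eq:totalvar}. By Chebyshev's inequality and \eqref{eq:conditions}, $\P(|X|>\alpha T/16)\le0.01$.

\textit{The safe action is rarely played.} Work on $\cG$ and let $t>T/2$, so that $t\ge2SA$ and $\epsilon_t\le3/\sqrt T$. In a tempting kernel, consider the policy that steers to the distinguished risky pair and to the two distinguished trap pairs. Its gain from the hub is at least $\lambda+\alpha$, so (O1) gives $g_t\ge\lambda+\alpha-\epsilon_t$.

For a deterministic move $s\to s'$, the true row is an empirical row. If the move has reward $1$, then (O2) and $g_t\le1$ give $h_t(s')\le h_t(s)+\epsilon_t$. Following such moves from the hub, we get $\max_sh_t(s)\le h_t(o)+d\epsilon_t$. If the safe action is played at time $t$, then (O3) implies
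\[
\sqrt{\ell/j_t}\ \ge\ g_t-\lambda-d\epsilon_t\ \ge\ \alpha-(d+1)\epsilon_t\ \ge\ \alpha/2 .
\]
This can happen at most $4\ell/\alpha^2\le T/4$ times, so $T_0\ge T/4$ on $\cG$.

By \eqref{eq:regretlower}, $R_T\ge\alpha T/8$ on $\cG\cap\{|X|\le\alpha T/16\}$. If $\P(\cG)\ge1/2$, taking expectations in \eqref{eq:regretlower} gives $\E R_T\ge\alpha T/8-D\ge\alpha T/16$.

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}
Use the hard MDP with $\pi_i=\pi_\xi$ for every risky pair, and with
\begin{equation}\label{eq:parameters}
m=\Big\lfloor\frac\Gamma{32}\Big\rfloor,\qquad N=\Big\lfloor\frac{8T}{\gamma J}\Big\rfloor,\qquad\eta=\min\Big\{1,\sqrt{\frac m{32\theta N}}\Big\}.
\end{equation}
Then $\Gamma/64\le m\le M/2$, and every row has at most $2m+1\le\Gamma$ non-zero entries. Since $\theta=3/D$ and $J\ge SA/16$,
\begin{equation}\label{eq:eta}
\eta^2T\ge\min\{T,\ 10^{-6}\gamma\Gamma DSA\}\ge DSA\ge c_0(\ell+D\log_2S)
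\end{equation}
for $c_1$ large and $c$ small.

\textit{Many pairs have wide sets.} For a risky pair $i$, identify its own state with the symbol $0$. Let $\bar C_i$ be the intersection of the sets $F_i(t,Y^i_{1:n})$ over all $0\le n<t\le T$ with $n\le N$. It is computed from $N$ draws and the seed of $i$, by a map that does not depend on $(\xi,\sigma)$. For fixed $(\xi,\sigma)$, let $u_i(\xi,\sigma)$ be the probability that $\bar C_i$ contains $p_\xi$ and is not wide.

By Lem.~\ref{lem:width}, the average of $u_i$ over $(\xi,\sigma)$ is at most $e^{-m/64}\le4096/\Gamma\le\gamma/4$. At least half of all $(\xi,\sigma)$ satisfy $\xi^\tr\sigma\le0$. We can therefore fix one with
\[
\xi^\tr\sigma\le0\qquad\text{and}\qquad\sum_iu_i(\xi,\sigma)\le\gamma J/2 .
\]
This fixes the MDP, and $\pi_i(\text{good})\le1/2$ by \eqref{eq:good}.

Each $\bar C_i$ contains $p_\xi$ with probability at least $\gamma$, so the expected number of wide sets is at least $\gamma J/2$. The sets are independent. By the Chernoff bound, more than $\gamma J/4$ of them are wide, except with probability $e^{-\gamma J/16}$. At most $T/(N+1)<\gamma J/8$ pairs are ever played more than $N$ times. On that event, at every time some pair with a wide $\bar C_i$ has at most $N$ samples. Its current set contains $\bar C_i$ and is therefore wide.

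\textit{The region contains a tempting kernel.} Except with probability $2(1-\gamma)^J$, each trap has a leaf pair whose sets contain its true row at all times. Deterministic rows always belong to their sets, because they are empirical rows. Since $\cC_t$ is a product, these rows and the wide set yield a tempting kernel, by \eqref{eq:good}. As $\gamma J\ge c_1/8$, we obtain $\P(\cG)\ge0.95$. Lem.~\ref{lem:reduction} and \eqref{eq:eta} complete the proof.

\subsection{Proof of Thm.~\ref{thm:ucrl}}
Use the hard MDP with $m=1$, with every $\pi_i$ uniform on the two outcomes, and with
\[
N=T/J,\qquad\eta=\min\big\{1,\ \theta^{-1}\sqrt{\beta/N}\big\}.
\]
Then $\eta^2T\ge\min\{T,D^2\beta SA/144\}\ge\min\{T,D\beta SA\}$, since $D\ge144$ for $c_1$ large. The assumptions of Lem.~\ref{lem:reduction} follow.

For a distribution on at most three points, $\P(\|\wh p_n-p\|_1\ge y)\le6e^{-ny^2/2}$ \citep{weissman}. So with probability at least $1-6SATe^{-\beta/8}\ge0.95$, all rows satisfy $\|\wh p_n-p\|_1\le\frac12\sqrt{\beta/n}$ for all $n\le T$. On this event every ball contains its true row.

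At every time, some risky pair has $n\le N$ samples. Raising its probability of the good outcome from $\frac12$ to $\frac12+\frac\eta4$ moves its row by $\theta\eta/2\le\frac12\sqrt{\beta/N}$ in $\ell_1$. The new row is still in the ball. Hence $\P(\cG)\ge0.95$, and Lem.~\ref{lem:reduction} gives the first claim.

For UCRL2 and $t>T/2$ we have $t'\ge T/8$. Therefore
\[
14S\ln(2At'/\delta)\ \ge\ \beta:=7S\ln(T/\delta)\ \ge\ 16\ln(SAT).
\]
Its reward bonus is $\sqrt{7\ln(2SAt'/\delta)/(2\max\{1,n\})}$, and $j_t\le2\max\{1,n\}$. So (O3) holds with $\ell=14\ln(T/\delta)$. This is at most $c\min\{T,\beta SA\}$ when $T\ge DSA\ln(e/\delta)$ and $c_1$ is large.

\subsection{Proof of Thm.~\ref{thm:beyond}}
Take the parameters \eqref{eq:parameters} with $\gamma=1$. Then \eqref{eq:eta} holds, and at every time some risky pair has at most $N$ samples. This time, draw $\sigma$ and one vector $\xi_i$ for each risky pair independently and uniformly, and let $\pi_i=\pi_{\xi_i}$. We attach some sets to each risky pair $i$.

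In case (i), these are the at most $T^22^b$ sets $F_i(t,Y^i_{1:n},w)$ with $n<t\le T$, $n\le N$ and $w\in\{0,1\}^b$. Lem.~\ref{lem:width} applies to each of them.

In case (ii) there is a single set. Let $P[i\leftarrow q]$ be the true kernel with row $i$ replaced by $q$, and let
\[
\bar C_i=\Big\{q:\ P[i\leftarrow q]\in F\big(t,(Y^{s,a}_{1:n_{s,a}})_{s,a}\big)\text{ whenever }\textstyle\sum n_{s,a}<t\le T\text{ and }n_i\le N\Big\}.
\]
A change of $\sigma$ affects only rows of outcome states. For each affected pair, it exchanges the roots of the two traps, both in the true row and in the data. By the symmetry of $F$, this leaves $\bar C_i$ unchanged. So $\bar C_i$ is a function of $Y^i_{1:N}$, of the other $\xi_j$, and of the samples of the other stochastic rows. The last two are independent of $(\xi_i,\sigma,Y^i)$, so Lem.~\ref{lem:width} applies again.

In both cases, let $E$ be the event that, for some $i$, a set attached to $i$ contains $p_{\xi_i}$ and is not wide. Then $\P(E)\le JT^22^be^{-m/64}\le1/8$. By Hoeffding's inequality, $\max_i\xi_i^\tr\sigma\le m/4$ with probability at least $1-Je^{-m/32}\ge1/2$. We can therefore fix $\sigma$ and $(\xi_i)$ so that $\pi_i(\text{good})\le\frac12+\frac\eta8$ for all $i$ and the conditional probability of $E$ is at most $1/4$.

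On this MDP, with probability at least $1/2$, the coverage event holds and $E$ does not. At time $t$, take a risky pair $i$ with at most $N$ samples. Its current set in case (i), or $\bar C_i$ in case (ii), contains $p_{\xi_i}$ and is thus wide. So $\cC_t$ contains a kernel $P[i\leftarrow p_{\xi'}]$ with $\sigma^\tr\xi'\ge m/2$, which is tempting. Hence $\P(\cG)\ge1/2$, and Lem.~\ref{lem:reduction} applies.

\subsection{Proof of Thm.~\ref{thm:episodic}}
Keep $M=2^L$ and $m=\lfloor\Gamma/32\rfloor$. Let $H_0=\lfloor H/4\rfloor\ge L+3$ and $J=H_0MA\ge HSA/128$. Define $N$ and $\eta$ by \eqref{eq:parameters} with $T=K$ and $\theta=1$, taking $\eta=1$ if $N=0$. Let $\kappa=\frac12-\frac\eta8$.

The states are an initial state $w$, a state $z$, a complete binary tree of depth $L$, the $2m$ outcomes, and unused states. Unless stated otherwise, each action stays in place with reward $1$.
\begin{itemize}[itemsep=0pt]
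\item At stage $1$, one safe action moves from $w$ to $z$ with reward $1-\kappa$.
\item At stages $2,\dots,H_0$, every state other than $w$ has reward $1-\kappa$.
\item At stages $H_0+1,\dots,2H_0$, one may move from $w$ to the root. This move is forced at stage $2H_0$.
\item After stage $H_0$, actions at internal nodes select a child, and every action at a leaf moves to an outcome drawn from $\pi_\xi$.
\item In the last $H_0$ stages, bad outcomes have reward $0$.
\end{itemize}
A policy that avoids the safe action plays one of $J$ risky triples (stage, leaf, action) and is at an outcome by stage $3H_0$. Its value is $H-\pi_\xi(\text{bad})H_0$. The safe action has value $H-\kappa H_0$.

Each episode plays at most one risky triple, so the first step of App.~\ref{app:main} applies unchanged. It gives $(\xi,\sigma)$ with $\pi_\xi(\text{bad})\ge1/2$ such that, with probability at least $0.9$, some risky triple has a wide set in every episode. All other rows are deterministic and belong to their sets.

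Fix an episode on this event, and let $\psi_j=\max_sV_j(s)-V_j(w)$. The wide set gives $V_{H_0+1}(w)\ge H-H_0-(\frac12-\frac\eta4)H_0$. Since $V_{H_0+1}\le H-H_0$, we get $\psi_{H_0+1}<\kappa H_0$. For $2\le j\le H_0$ and $s\ne w$,
\[
V_j(w)\ge1+V_{j+1}(w),\qquad V_j(s)\le1-\kappa+\max_{s'}V_{j+1}(s').
\]
Thus $\psi_j\le(\psi_{j+1}-\kappa)^+$, and so $\psi_2<\kappa$. It follows that
\[
Q_1(w,\text{safe})\le1-\kappa+\max_sV_2(s)<1+V_2(w)\le Q_1(w,a)
\]
for every other action $a$. The safe action is never played, and the regret is at least $\eta H_0K/8$. The claim follows because $\eta^2\ge\min\{1,m\gamma J/(256K)\}$.

\section{Proofs for the upper bound}
This section proves the statements of Sec.~\ref{sec:upper}. We use the inequality $\rho(p,q)^2\le\KL(p\|q)$. For $v$ of span at most $B$, we also use
\begin{equation}\label{eq:transport}
|(q-p)^\tr v|\le2\rho(p,q)\,\sd_p(v)+B\rho(p,q)^2,\qquad\sd_q(v)\le\sd_p(v)+B\rho(p,q).
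\end{equation}
To check these, centre $v$ at $p^\tr v$. The first follows from $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and the Cauchy--Schwarz inequality. The second follows from $\sd_q(v)\le\|\sqrt q\,v\|_2$ and the triangle inequality.

\subsection{Proof of Lem.~\ref{lem:direction}}
Centre $v$ so that $p^\tr v=0$. If $\max_iv_i=0$, then $v$ vanishes on the support of $p$ and $q=\wh p_n$ works. Otherwise rescale so that $\max_iv_i=v_{i^*}=1$. On $[0,1/2]$ define the concave function
\[
\phi(y)=\sum_i\wh p_{n,i}\ln(1-yv_i).
\]
It satisfies $\phi(0)=0$, $\phi'\ge-2$, and $\E e^{n\phi(y)}=1$ for each $y$. By Markov's inequality, with probability at least $1-ne^{-x}$ we have $n\phi(j/(2n))\le x$ for all $j=1,\dots,n$. Rounding up to this grid shows that $n\max\phi\le x+1$.

If $\wh p_n^{\,\tr}v\ge0$, take $q=\wh p_n$. Otherwise $\phi'(0)>0$. Let $y$ maximize $\phi$ and let $\kappa=\phi'(y)\ge0$, so that $\kappa=0$ unless $y=1/2$. Put
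\[
q'_i=\frac{\wh p_{n,i}}{1-yv_i}+\kappa\,\mathbf 1\{i=i^*\}.
\]
Then $v^\tr q'=-\phi'(y)+\kappa=0$. The total mass of $q'$ is $1-y\kappa+\kappa=1+y\kappa$, which is at most $1+\phi(y)$ by concavity. The normalization $q$ of $q'$ satisfies $q^\tr v=0$ and
\[
\KL(\wh p_n\|q)\le\phi(y)+\ln(1+\phi(y))\le2(x+1)/n .
\]

\subsection{Proof of Thm.~\ref{thm:upper}}
Each set in \eqref{eq:evi} is compact and contains a strictly positive vector. The discounted optimistic values therefore have bounded span as the discount tends to $1$, and a vanishing-discount limit solves \eqref{eq:evi}. Evaluating \eqref{eq:evi} at a maximizer of $h$ gives $g\le1$. Conditions (O1)--(O3) hold with $\ell=0$, and the region is local.

\textit{Good event and coverage.} Let $h^*\in[0,D]^S$ be an optimal bias, and let $\tau_z(s)\le D$ be the minimal expected time to reach $z$ from $s$. For a pair with row $p$ and a count $n$, consider the conditions:
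\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $n\rho(\wh p_n,p)^2\le\beta_1$;
\item for each $v$ among $h^*$, $-h^*$ and the $S$ vectors $-\tau_z$, there is $q$ with $n\rho(q,\wh p_n)^2\le\beta_0$ and $q^\tr v\ge p^\tr v$.
\end{enumerate}
Let $x=3\ln(SAT)$, so that $2x+2\le\beta_0$. For a distribution on at most $\Gamma$ points, \citet{ragrawal} proves that $\E e^{y\KL(\wh p_n\|p)}\le(1-y/n)^{-(\Gamma-1)}$ for $0\le y<n$. Taking $y=n/2$ shows that (a) fails with probability at most $e^{-x}$. The coverage is thus at least $\min\{1,2\gamma\}(1-Te^{-x})\ge\gamma$. By Lem.~\ref{lem:direction}, (a) and (b) hold for all pairs and all $n\le T$, except with probability $SAT(1+(S+2)T)e^{-x}\le1/T$.

Let $T'$ be the last step before the first epoch at whose start (a) or (b) fails for some pair at its current count. Set $T'=T$ if there is no such epoch. The steps after $T'$ contribute at most $1$ to $\E R_T$. The event $\{t\le T'\}$ is determined before the transition at time $t$. We write $\langle X_t\rangle=\E\sum_{t\le T'}X_t$.

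\textit{Optimism and span.} Let $(g,h)$ solve \eqref{eq:evi} in an epoch where (b) holds. Let $s$ minimize $h-h^*$, let $a$ attain the maximum in the true optimality equation at $s$, and take $q$ from (b) with $v=h^*$. Then
\[
g+h(s)\ge r(s,a)+q^\tr h^*+q^\tr(h-h^*)\ge g^*+h(s),
\]
so $g\ge g^*$.

Next fix $z$ and $y>1$, and let $s$ minimize $h+y\tau_z$. If $s\ne z$, then (b) gives an action $a$ and $q\in C(s,a)$ with $q^\tr\tau_z\le\tau_z(s)-1$. This implies $g+h(s)\ge q^\tr h\ge h(s)+y$, which contradicts $g\le1$. Hence $h(z)\le h(s')+y\tau_z(s')$ for all $s'$. Letting $y\downarrow1$ shows that $h$ has span at most $D$.

\textit{Decomposition.} Let $(g_t,h_t)$ be the solution in use at time $t\le T'$, and let $q_t$ attain the inner maximum for $(s_t,a_t)$. Define $\zeta_t=(q_t-p_t)^\tr h_t$ and $W=\langle|\zeta_t|\rangle$. Let $n_t$ be the count of $(s_t,a_t)$ at the start of the epoch, replaced by $1$ if it is $0$. At the $j$-th play of a pair, $n_t\ge j/2$. Each pair ends at most $1+\log_2T$ epochs. So $\Lambda=2SA\ln(eT)$ bounds both $\sum_t1/n_t$ and the number of epochs.

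By \eqref{eq:evi}, $h_t(s_t)-p_t^\tr h_t=r_t-g_t+\zeta_t$. Telescoping within each epoch gives
\begin{equation}\label{eq:regretupper}
\E R_T\le1+\langle g_t-r_t\rangle\le1+W+D\Lambda .
\end{equation}
Let $u_t$ be $h_t-h^*$, shifted to have minimum $0$, so that $u_t\in[0,2D]^S$. Since $h^*(s_t)-p_t^\tr h^*\ge r_t-g^*$ and $g_t\ge g^*$, we have $u_t(s_t)-p_t^\tr u_t\le\zeta_t$. By \eqref{eq:var} and \eqref{eq:totalvar},
\begin{equation}\label{eq:twovar}
\big\langle\sd_{p_t}(u_t)^2\big\rangle\le4D^2\Lambda+4DW,\qquad\big\langle\sd_{p_t}(h^*)^2\big\rangle\le D^2+2DT .
\end{equation}

\textit{One step.} Write $\zeta_t=(q_t-p_t)^\tr h^*+(q_t-p_t)^\tr u_t$. Let $\wh p$ be the empirical row of $(s_t,a_t)$, taking $\wh p=p_t$ if the pair has no data. By (b) applied to $\pm h^*$, the first term is at most $2\max_{q\in C(s_t,a_t)}|(q-\wh p)^\tr h^*|$ in absolute value. We bound this with both inequalities in \eqref{eq:transport} and with (a). For the second term, (a) gives $\rho(q_t,p_t)\le2\sqrt{\beta_1/n_t}$, and we use \eqref{eq:transport} again. Together,
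\begin{equation}\label{eq:onestep}
|\zeta_t|\le4\sqrt{\frac{\beta_{s_t,a_t}}{n_t}}\,\sd_{p_t}(h^*)+4\sqrt{\frac{\beta_1}{n_t}}\,\sd_{p_t}(u_t)+\frac{14D\beta_1}{n_t}.
\end{equation}

\textit{Summation.} Let $\bar\beta=\E\beta_{s,a}\le\beta_0+4\gamma\Gamma$. Sum the first term of \eqref{eq:onestep} pair by pair, using $\sum_{j\le n}\sqrt{2/j}\le3\sqrt n$. The Cauchy--Schwarz inequality and \eqref{eq:twovar} then give
\begin{align*}
W&\le12\sqrt{\bar\beta SA(D^2+2DT)}+4\sqrt{\beta_1\Lambda(4D^2\Lambda+4DW)}+14D\beta_1\Lambda\\
&\le17\sqrt{\bar\beta DSAT}+\frac W2+66D\beta_1\Lambda .
\end{align*}
Solving for $W$ and substituting in \eqref{eq:regretupper} proves the theorem.

\textit{The variant with advice.} Let the advice be the vector $v$ obtained by rounding $h^*$ to multiples of $1/T$, which takes $O(S\ln(DT))$ bits. Let $B_0$ and $B_1$ be the balls in \eqref{eq:evi} with parameters $\beta_0$ and $\beta_1$. Use the set of $q\in B_1$ such that $v^\tr q=v^\tr q'$ for some $q'\in B_0$. It contains $B_0$. Since $B_0$ is convex, it also contains $p$ whenever (a) holds and (b) holds for $\pm v$. All rows are thus covered with probability at least $1-2/T$. The bound \eqref{eq:onestep} holds with $\beta_{s,a}=\beta_0$ and an additional term $2/T$. The regret is therefore $\wt O(\sqrt{DSAT}+D\Gamma SA)$.

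\end{document}
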